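# Thin Bases in Matroids with Connected Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional spanning tree can be rounded to a tree that exceeds it on no cut by more than a constant factor. For other matroids on the edges of a graph this can fail even on a chain of cuts, as Olver and Zenklusen showed with a partition matroid. We prove that one property of the graphic matroid is enough: its circuits are connected subgraphs.

Consider any matroid with this property, and any fractional basis that puts weight at least 1 on every cut. We find in polynomial time a basis that exceeds the fractional one by at most a universal constant factor, simultaneously on all cuts and in a given nonnegative cost. For hypergraphs with edges of size at most $s$ the same holds with factor $s^{O(1)}$, which covers column-sparse matrices over any field.

This generalizes the recent strong thin tree theorem, which our proof does not use. As a consequence, every $k$-vertex-connected graph with $k\ge 10d(d+1)$ has a $d$-rigid spanning subgraph containing an $O(d^2/k)$ fraction of every cut, and this order is optimal. The main step of the proof reduces a question about all cuts to a question about a single chain.

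**Keywords:** thin trees, matroids, rigidity, approximation algorithms

## 1 Introduction

Many network design problems ask for a spanning tree that crosses prescribed cuts only a few times. The classical case is that of degree bounds, where a violation of one unit suffices [FR94], even with no loss in cost [SL15]. Little about trees is needed here. Király, Lau and Singh [KLS12] obtained small additive violations for the bases of any matroid, provided that each element appears in few constraints.

Olver and Zenklusen [OZ18] studied a chain of cuts, where an edge may appear in arbitrarily many constraints. They showed how to round a fractional spanning tree while losing a factor of 9 on each cut. Linhares and Swamy [LS18] added costs. Klein and Olver [KO23] obtained a constant factor for laminar families, and Blauth and Zenklusen [BZ26] did so with no loss in cost. Two recent preprints of OpenAI [Ope26a, Ope26b] obtain a constant factor for all cuts at once, proving the strong thin tree conjecture.

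Unlike the results on degree bounds, none of these can hold for all matroids. In [OZ18, Section 3.3] there is a partition matroid for which a single chain forces a loss of $\Omega(\log n/\log\log n)$. As Klein and Olver observe, any proof must therefore use something special about the graphic matroid. In this paper we identify a simple property that suffices, for chains and for all cuts.

### 1.1 Our results

Let $(V,E)$ be a hypergraph with $n\ge2$ vertices and $m$ edges. We call the edges *elements*, and write $V(e)\neq\emptyset$ for the vertex set of $e$. Parallel elements are allowed. For $S\subseteq V$, let $\delta(S)$ be the set of elements meeting both $S$ and $V\setminus S$. For weights $w$ on the pairs of vertices, $w(\delta(S))$ is the weight of the pairs separated by $S$.

We call a matroid $M$ on $E$ *local* if each of its circuits forms a connected hypergraph. Equivalently, the union of two vertex-disjoint independent sets is always independent. We write $P_M$ for the base polytope.

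**Theorem 1.1.** *For each $s\ge2$ there is an $\alpha(s)=s^{O(1)}$ with the following property. Let $M$ be a local matroid whose elements have at most $s$ vertices. Let $x\in P_M$ and $c\in\mathbb R^E_{\ge0}$, and let $w\ge0$ be weights on the pairs of vertices such that*
$$x(\delta(S))+w(\delta(S))\ge1\qquad\forall\,\emptyset\ne S\subsetneq V. \tag{1}$$
*Then $M$ has a basis $B$ with $c(B)\le\alpha(s)\,c(x)$ and*
$$|B\cap\delta(S)|\le\alpha(s)\big(x(\delta(S))+w(\delta(S))\big)\qquad\forall\,S\subseteq V .$$
*Given an independence oracle and rational data, $B$ can be found in deterministic polynomial time.*

For graphs, the factor $\alpha(2)$ is a universal constant. If every basis connects $V$, we may take $w=0$. In general a condition like (1) is needed, since a basis may be forced to cross a cut of tiny fractional weight.

The following matroids are local.

- The column matroid of any matrix over any field, where each row belongs to a vertex and $V(e)$ contains the vertices in whose rows column $e$ is nonzero. A vertex may own any number of rows. With $s=2$ this includes graphic matroids and rigidity matroids in every dimension. With larger $s$ it includes all matrices with at most $s$ nonzeros per column, such as boundary matrices of simplicial complexes.
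- The $(k,\ell)$-count matroids of a graph, for $0\le\ell<2k$.
- Direct sums of arbitrary matroids on edge-disjoint stars.
- Unions of local matroids.

In the partition matroid of [OZ18], every circuit consists of two disjoint edges. So Theorem 1.1 fails as soon as circuits may have two components.

Our first consequence concerns the constrained basis problem.

**Corollary 1.2.** *Let $M$ be a local matroid on the edges of a graph, with nonnegative costs. Let $\mathcal S$ be an explicit family of vertex sets with bounds $b_S\ge1$. Suppose that every basis connects $V$, or that $\mathcal S$ is laminar. If the relaxation $\min\{c(x): x\in P_M,\ x(\delta(S))\le b_S\ \forall S\in\mathcal S\}$ is feasible, then we can efficiently find a basis that exceeds each bound, and the optimal value, by at most a universal constant factor.*

The second is an analogue of the thin tree theorem for vertex connectivity. A graph is *$d$-rigid* if it is generically rigid in $\mathbb R^d$.

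**Corollary 1.3.** *Let $d\ge1$ and $k\ge10d(d+1)$. Every simple $k$-vertex-connected graph has a $d$-rigid, and hence $d$-vertex-connected, spanning subgraph containing an $O(d^2/k)$ fraction of the edges of every cut. For $d$-rigid subgraphs this order is optimal.*

Our algorithm repeatedly halves the denominator of the fractional solution. Each round first prunes the support and then rounds it. The pruning is inspired by the removal of rainbows in [OZ18], where the total edge length along the chain is minimized. Here the lengths come from a metric that the algorithm keeps updating, and an element is discarded once it lies in no minimum-weight basis.

What remains is a set of elements that are tied with one another. The heart of the paper, Theorem 2.3, says that in a local matroid such ties cannot be spread over many places at many scales. To prove it, we construct one Lipschitz function that oscillates near every point at every relevant scale. Its sublevel sets form a chain, and along this chain connected circuits can be counted by a rank argument.

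### 1.2 Thin trees

For the graphic matroid, Theorem 1.1 is the strong thin tree theorem [Ope26a, Ope26b]. We claim no novelty for that case, and we use neither preprint. For a general local matroid on a graph, the best previous bound for all cuts that we know of is $O(\log n/\log\log n)$. It follows from randomized rounding [CVZ10] and the cut-counting argument of Asadpour et al. [AGMOS17].

Several of our tools come from earlier work. Anari and Oveis Gharan [AO15] introduced the idea of adding a matrix that is small on cuts and lowers effective resistances, so that Kadison–Singer methods [MSS15] apply. They also analyzed such matrices by packing balls in a dual metric.

Our rounding step adapts the potentials in the algorithmic Kadison–Singer theorems of Ezeunala and Jiang [EJ26] and Kathuria [Kat26]. A short treatment by a trace argument appears in [Walk27]. We combine these potentials with the usual count of tight matroid constraints [KLS12], and prove the version we need in full.

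Finally, charging many scales to one spanning tree is familiar from light spanners [CW16]. The intervals in Lemma 3.1 are a matroid form of the minimal spans of a linear code [KS95].

## 2 The algorithm

We may assume that $s\le n$, that $x_e>0$ for all $e$, and that no entry of $w$ exceeds 1. We scale $c$ so that $c(x)=1$, unless $c=0$. Throughout, poly denotes a polynomial in $n$ and $m$, and the constants in $O(\cdot)$ are absolute.

A vector is *$k$-integral* if its entries are multiples of $1/k$. We will use the fact that the intersection of $P_M$ with a box with $k$-integral bounds has $k$-integral vertices (see [Sch03]).

For each element $e$, choose a *centre* in $V(e)$ and join it to every other vertex of $V(e)$ by a *link*. Links of different elements are regarded as distinct. Let $e(i)$ be the element of link $i$, and let $\operatorname{lk}(A)$ be the set of links of the elements in $A$.

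Fix $v_0\in V$. Let $\chi_v\in\mathbb R^{V\setminus\{v_0\}}$ be the unit vector of $v$, with $\chi_{v_0}=0$. For a link $i=\{u,v\}$ put $a_i=\chi_u-\chi_v$, and define
$$L(y)=\sum_i y_{e(i)}\,a_ia_i^\top,\qquad L_0=L(x)+\sum_{\{u,v\}}w_{uv}(\chi_u-\chi_v)(\chi_u-\chi_v)^\top .$$
By (1), $L_0$ is the reduced Laplacian of a weighted graph in which every cut has weight at least 1.

We replace cuts by their standard semidefinite relaxation. For a symmetric matrix $Y$, let $d_Y(u,v)=(\chi_u-\chi_v)^\top Y(\chi_u-\chi_v)$, and set
$$\mathcal Y=\{Y:\ Y\succeq I/\operatorname{tr}L_0,\ \ \langle Y,L_0\rangle\le2,\ \ d_Y\text{ satisfies the triangle inequality}\}.$$
This convex set contains $I/\operatorname{tr}L_0$. Writing $\operatorname{mst}(d)$ for the length of a minimum spanning tree of a metric $d$ on $V$, we have
$$\operatorname{mst}(d_Y)\le4,\qquad \|Y\|_F\le\operatorname{tr}Y\le4n\qquad\forall\,Y\in\mathcal Y. \tag{2}$$
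Indeed, if the pairs at distance at most $\theta$ form $p\ge2$ components, then the remaining pairs have weight at least $p/2$ in $L_0$. Integrating over $\theta$ gives $\operatorname{mst}(d_Y)\le2\langle Y,L_0\rangle$. In particular all distances are at most 4, and $Y_{vv}=d_Y(v,v_0)$.

We measure a symmetric matrix $N$ by the smoothed maximum
$$f(N)=2+\max_{Y\in\mathcal Y}\Big(\langle Y,N\rangle-\frac{\|Y\|_F^2}{16n^2}\Big).$$
The function $f$ is convex, and monotone in the semidefinite order. Since the maximand is strongly concave, $f$ is differentiable and $\nabla f(N)\in\mathcal Y$ is the maximizer. Moreover,
$$f(N)\ge1+\langle Y,N\rangle\qquad\forall\,Y\in\mathcal Y, \tag{3}$$
$$f(N+N')\le f(N)+\langle\nabla f(N),N'\rangle+4n^2\|N'\|_F^2. \tag{4}$$

The quantity we keep bounded is
$$\Lambda(y)=f(L(y))+c(y)\ \ge 1 .$$
The price of rounding is expressed through an auxiliary matrix $R\succ0$ and the *resistances* $r_i(R)=a_i^\top R^{-1}a_i$. For $t>0$, $A\subseteq E$, and $y\in P_M$ supported in $A$, let
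$$\Phi_t(A,y,R)=f\Big(L(y)+tR+t\sum_{i\in\operatorname{lk}(A)}r_i(R)\,a_ia_i^\top\Big)+c(y)+\frac t{n^2}\operatorname{tr}R^{-1}.$$
Each $r_i$ is convex, so $\Phi_t$ is convex in $(y,R)$. By (3) with $Y=I/\operatorname{tr}L_0$, a bound on $\Phi_t$ bounds $\operatorname{tr}R$ as well as $\operatorname{tr}R^{-1}$. Hence minima over $R$ are attained. If $t\ge1/\mathrm{poly}$ and $\Phi_t\le\mathrm{poly}$, the eigenvalues of $R$ lie in $[1/\mathrm{poly},\mathrm{poly}]$, and these minima can be approximated by the ellipsoid method.

The two steps of a round are as follows. For their running times we assume that $k$, the costs on the current support, and the initial value of $\Lambda$ or $\Phi$ are at most poly. This will hold whenever we apply them.

**Theorem 2.1 (Pruning).** *Let $M$ be local. There is a $k_0=\Theta(s^{10})$ such that, given $k\ge k_0$ and a $k$-integral $y\in P_M$, we can efficiently find $A\subseteq\operatorname{supp}(y)$, a point $y'\in P_M$ supported in $A$, and $R\succ0$ with*
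$$\Phi_{80s/k}(A,y',R)\le\big(1+O(s^2k^{-1/5})\big)\Lambda(y).$$

**Theorem 2.2 (Rounding).** *Let $M$ be any matroid and $k$ a positive integer. Given $y\in P_M$ supported in $A$, and $R\succ0$, we can efficiently find a $k$-integral $y'\in P_M$ supported in $A$ with*
$$\Lambda(y')\le\Phi_{40s/k}(A,y,R)+1/k .$$

> **Algorithm to find a thin basis.**
> 1. Let $k$ be the least power of two with $k\ge ms$. Find a $k$-integral $y\in P_M$ with $\|y-x\|_\infty\le1/k$ and $c(y)\le c(x)$.
> 2. While $k\ge k_0$: apply Theorem 2.1 to $y$, halve $k$, and apply Theorem 2.2 to the result to obtain the new $y$.
> 3. Return any basis $B\subseteq\operatorname{supp}(y)$.

### 2.1 Analysis of the algorithm (proof of Theorem 1.1)

Step 1 minimizes $c$ over the intersection of $P_M$ with a box. There are at most $ms$ links, each of $d_Y$-length at most 4. So after this step $\langle Y,L(y)\rangle\le2+4$ for all $Y\in\mathcal Y$, and $\Lambda(y)\le9$. Also $c_e\le k\le2ms$ on the support of $y$, which never grows.

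A round with denominator $k$ multiplies $\Lambda$ by at most $1+O(s^2k^{-1/5})$. The denominators are distinct powers of two, each at least $k_0$. The product of these factors is therefore $O(1)$, and $\Lambda(y)=O(1)$ throughout.

At the end, the incidence vector $\mathbf 1_B$ satisfies $\mathbf 1_B\le k_0y$. By (3),
$$\langle Y,L(\mathbf 1_B)\rangle+c(B)=O(k_0)\qquad\forall\,Y\in\mathcal Y .$$
This gives the cost bound. Now let $\emptyset\ne S\subseteq V\setminus\{v_0\}$, and put $\chi_S=\sum_{v\in S}\chi_v$. The matrix $I/\operatorname{tr}L_0+\chi_S\chi_S^\top/(\chi_S^\top L_0\chi_S)$ belongs to $\mathcal Y$. An element of $\delta(S)$ has between 1 and $s$ links crossing $S$, and other elements have none. Hence
$$|B\cap\delta(S)|\le\chi_S^\top L(\mathbf 1_B)\chi_S\le O(k_0)\,\chi_S^\top L_0\chi_S\le O(sk_0)\big(x(\delta(S))+w(\delta(S))\big).$$
Every cut has a side avoiding $v_0$, so Theorem 1.1 holds with $\alpha(s)=O(s^{11})$. □

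### 2.2 The pruning step (proof of Theorem 2.1)

Locality enters only through the following theorem, which is proved in Section 3. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$.

**Theorem 2.3.** *Let $M$ be local, let $d$ be a metric on $V$, and let $A\subseteq E$. Give each $e\in A$ a weight $\omega_e$ that is at least the total $d$-length of its links. Suppose that every element of $A$ lies in a minimum-weight basis of $M|A$, and let $W$ be the weight of such a basis plus $\operatorname{mst}(d)$.*

*Let $0<\varepsilon\le1/2$. For $j\in\mathbb Z$, let $A_j=\{e\in A:2^{j-1}<\omega_e\le2^j\}$, and let $X_j$ be an $\varepsilon2^j$-separated set of vertices of elements of $A_j$. Then*
$$\sum_j2^j|X_j|=O(\varepsilon^{-3/2}\,W).$$

We first turn this into a cheap matrix $R$. For $Y\in\mathcal Y$ write $q_i=a_i^\top Ya_i$, and let
$$\Theta(R)=\langle Y,R\rangle+\sum_{i\in\operatorname{lk}(A)}q_i\,r_i(R)+n^{-2}\operatorname{tr}R^{-1}.$$

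**Lemma 2.4.** *If the hypotheses of Theorem 2.3 hold with $d=d_Y$, then*
$$\min_{R\succ0}\Theta(R)\le14s\sqrt\varepsilon\,\omega(A)+O(\varepsilon^{-2}W)+5.$$

*Proof.* Choose each $X_j$ maximal, and write $\|a\|_Y^2=a^\top Ya$. For a link $i=\{u,v\}$ of an element of $A_j$, take $u',v'\in X_j$ within distance $\varepsilon2^j$ of $u$ and $v$ respectively. Put $a_i'=\chi_{u'}-\chi_{v'}$ and $a_i''=a_i-a_i'$. Then
$$\|a_i'\|_Y^2=d(u',v')\le2^{j+1},\qquad \|a_i''\|_Y^2\le4\varepsilon2^j\le8\varepsilon\,\omega_{e(i)} .$$

Let $\Pi_j=\sum_p pp^\top$, where $p$ runs over a $Y$-orthonormal basis of the span of $\{\chi_u-\chi_v:u,v\in X_j\}$. Then $\langle Y,\Pi_j\rangle\le|X_j|$. By Cauchy–Schwarz, $a_i'a_i'^\top\preceq2^{j+1}\Pi_j$ for $i\in\operatorname{lk}(A_j)$. Take
$$R=\frac In+\frac1{\sqrt\varepsilon}\Big(\sum_j2^j\Pi_j+\sum_{i\in\operatorname{lk}(A)}a_i''a_i''^\top\Big).$$

If $R\succeq\gamma aa^\top$ with $\gamma>0$, then $a^\top R^{-1}a\le1/\gamma$. Thus
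$$r_i(R)\le2a_i'^\top R^{-1}a_i'+2a_i''^\top R^{-1}a_i''\le6\sqrt\varepsilon,$$
and so $\sum_iq_ir_i(R)\le6\sqrt\varepsilon\,\omega(A)$. By (2) and Theorem 2.3,
$$\langle Y,R\rangle\le4+O(\varepsilon^{-2}W)+8s\sqrt\varepsilon\,\omega(A).$$
Finally, $n^{-2}\operatorname{tr}R^{-1}\le1$. □

We now prove Theorem 2.1. Call the given point $y^0$, and let $\Lambda=\Lambda(y^0)$. Let $\Phi_t^*(A)$ be the minimum of $\Phi_t(A,y,R)$ over $y$ and $R$, which is infinite if $A$ contains no basis. We raise $t$ slowly to $80s/k$, deleting elements along the way.

The procedure uses inverse polynomials $t_0$, $\Delta$ and $\xi$. It starts with $A=\operatorname{supp}(y^0)$ and $t=t_0$. The choice $(y,R)=(y^0,I)$ shows that $\Phi^*_{t_0}(A)\le\Lambda+t_0\cdot\mathrm{poly}$.

In each step, we compute $\Phi_t^*(A)$ and all values $\Phi_t^*(A-e)$ to within $\xi$. If the computed value for some $A-e$ exceeds that for $A$ by at most $2\xi$, we delete $e$. This raises $\Phi^*_t$ by at most $4\xi$, and happens at most $m$ times. Otherwise we increase $t$ by $\Delta$.

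Consider a step of the second kind, and suppose that $\Phi_t^*(A)\le2\Lambda$. We have $\Phi_t^*(A-e)>\Phi_t^*(A)$ for all $e\in A$. Let $(y,R)$ be an exact minimizer for $A$. Then $\operatorname{supp}(y)=A$, because deleting an element with $y_e=0$ cannot increase $\Phi_t$. Let $Y\in\mathcal Y$ be the gradient of $f$ at the matrix appearing in $\Phi_t(A,y,R)$, and define
$$\omega_e=c_e+\sum_{i\in\operatorname{lk}(\{e\})}q_i .$$
First-order optimality gives two facts.

1. The point $y$ minimizes $\omega$ over the base polytope of $M|A$. As it has full support, every element of $A$ lies in a minimum-weight basis.
2. The matrix $R$ is a stationary point of the convex function $\Theta$, and hence minimizes it.

By (2) and (3), $W\le\Phi_t^*(A)+4\le6\Lambda$. Since $y^0_e\ge1/k$ on $A$, inequality (3) also gives
$$\omega(A)\le k\big(\langle Y,L(y^0)\rangle+c(y^0)\big)\le k\Lambda .$$
Lemma 2.4 with $\varepsilon=k^{-2/5}$ now yields $\Theta(R)=O(sk^{4/5})\Lambda$.

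The positive semidefinite matrix $R+\sum_ir_i(R)a_ia_i^\top$ has trace at most $\mathrm{poly}/t_0$, by (3). Keeping $(y,R)$ fixed and applying (4), we obtain
$$\Phi^*_{t+\Delta}(A)\le\Phi_t^*(A)+\Delta\cdot O(sk^{4/5})\Lambda+\Delta^2\,\mathrm{poly}/t_0^2 .$$

Choose $t_0$, and then $\Delta$ and $\xi$, so small that the initial error, the deletion errors and the quadratic terms sum to at most $1/k$. We also arrange that $t$ reaches $80s/k$ exactly. The remaining terms sum to
$$\frac{80s}{k}\cdot O(sk^{4/5})\Lambda=O(s^2k^{-1/5})\Lambda .$$
If $k_0$ is a sufficiently large multiple of $s^{10}$, the total increase is at most $\Lambda$. This justifies the assumption $\Phi_t^*(A)\le2\Lambda$ by induction. We return the final $A$ together with a minimizer that is accurate to within $1/k$. □

### 2.3 The rounding step (proof of Theorem 2.2)

Let $\tau=1/k$, $\kappa=20s$ and $\psi(u)=1+2u-u^2$. On $[0,1]$ we have $1\le\psi\le2$ and $0\le\psi'\le2$. In this subsection, $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ round to multiples of $\tau$. For a link $i$, write $y_i=y_{e(i)}$, and let $\psi_i$ and $\psi_i'$ be the values of $\psi$ and $\psi'$ at $(y_i-\lfloor y_i\rfloor)/\tau$.

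We maintain a set $J$ of *active* links. An active link carries a reserve proportional to its resistance, and an inactive link is charged as if it had been rounded up:
$$N_J(y,R)=\kappa\tau R+\sum_{i\in J}\big(y_i+\kappa\tau\psi_ir_i(R)\big)a_ia_i^\top+\sum_{i\notin J}\lceil y_i\rceil a_ia_i^\top,$$
$$\Psi_J(y,R)=f(N_J(y,R))+c(y)+\kappa\tau n^{-2}\operatorname{tr}R^{-1}.$$

Initially $J$ consists of the links with $y_i\notin\tau\mathbb Z$, so that $\Psi_J(y,R)\le\Phi_{2\kappa\tau}(A,y,R)$. If we reach $J=\emptyset$, we return a cheapest vertex $y'$ of $P_M\cap[\lfloor y\rfloor,\lceil y\rceil]$. It is $k$-integral and satisfies $\Lambda(y')\le\Psi_\emptyset(y,R)$. It thus suffices to empty $J$ while increasing $\Psi$ by at most $\tau$.

A link with $y_i+\kappa\tau\psi_ir_i\ge\lceil y_i\rceil$ can be made inactive at no charge. Call $(J,y,R)$ *reduced* if $R$ minimizes $\Psi_J(y,\cdot)$ and no active link is of this kind. In a reduced state,
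$$y_i\notin\tau\mathbb Z\quad\text{and}\quad\kappa\psi_ir_i<1\qquad\forall\, i\in J. \tag{5}$$

Fix a reduced state with $\Psi_J\le\mathrm{poly}$. Let $Y=\nabla f(N_J(y,R))$ and $q_i=a_i^\top Ya_i$. Let $\mathcal H$ be the space of directions of the smallest face of $P_M\cap[\lfloor y\rfloor,\lceil y\rceil]$ containing $y$. For $\eta\in\mathcal H$ and $g\in\mathbb R^J$, we consider the path
$$(y+\theta\kappa\tau\eta,\ R-\theta D),\qquad\text{where } D=\sum_{i\in J}g_ia_ia_i^\top .$$
For $i,j\in J$ put
$$h_i=\eta_{e(i)},\qquad\Gamma_{ij}=(a_i^\top R^{-1}a_j)^2,\qquad\sigma_i=(\Gamma g)_i/r_i,\qquad K=R^{-1}DR^{-1}DR^{-1}.$$
To second order, $r_i(R-\theta D)$ equals $r_i+\theta r_i\sigma_i+\theta^2a_i^\top Ka_i$. So the coefficients of $\theta$ and $\theta^2$ in $N_J$ are
$$N_1=\kappa\tau\sum_{i\in J}\big((1+\kappa\psi_i'r_i)h_i+\psi_ir_i\sigma_i-g_i\big)a_ia_i^\top,$$
$$N_2=\kappa\tau\sum_{i\in J}\big(-\kappa^2r_ih_i^2+\kappa\psi_i'r_ih_i\sigma_i+\psi_i\,a_i^\top Ka_i\big)a_ia_i^\top .$$

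Suppose that $(\eta,g)$ is a Euclidean unit vector, that $|\theta|$ is at most a small inverse polynomial, and that the path stays in the face. The eigenvalues of $R$ lie in $[1/\mathrm{poly},\mathrm{poly}]$, as they did for $\Phi$. By (4), the change in $\Psi_J$ is therefore at most
$$\theta\,\ell(\eta,g)+\theta^2Q(\eta,g)+|\theta|^3\,\mathrm{poly}, \tag{6}$$
where $\ell$ is linear and $Q$ is the quadratic form
$$Q(\eta,g)=\langle Y,N_2\rangle+\kappa\tau n^{-2}\operatorname{tr}K+4n^2\|N_1\|_F^2 .$$

**Lemma 2.5.** *If $J\ne\emptyset$, then $Q(\eta,g)\le-1/\mathrm{poly}$ for some unit vector $(\eta,g)\in\mathcal H\times\mathbb R^J$.*

*Proof.* We first count the available vectors $h$. By uncrossing, the tight rank constraints at $y$ are spanned by those of a chain of sets. Hence $E$ is partitioned into blocks of integral $y$-value, and $\mathcal H$ consists of the vectors that sum to zero on each block and are supported on $U=\{e:y_e\notin\tau\mathbb Z\}$. A block that meets $U$ contains at least two elements of $U$.

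Let $E_J$ be the set of elements with an active link. By (5), $E_J\subseteq U$. A block restricts the values of $\eta$ on $E_J$ only if all of its elements in $U$ belong to $E_J$, and then it imposes one equation. So the attainable vectors $h$ form a space of dimension at least $|E_J|/2\ge|J|/(2s)$. Each of them comes from an $\eta$ with $\|\eta\|_\infty\le\|h\|_1$.

Next, stationarity in $R$ reads
$$Y=R^{-1}\Big(\sum_{i\in J}\psi_iq_i\,a_ia_i^\top+n^{-2}I\Big)R^{-1}.$$
Since $\psi_i\ge1$, this implies
$$\sum_{i\in J}q_i\Gamma_{ij}\le q_j\quad\forall j\in J,\qquad\quad \sum_{i\in J}\psi_iq_i\,a_i^\top Ka_i+n^{-2}\operatorname{tr}K=\operatorname{tr}(YDR^{-1}D). \tag{7}$$

Equip $\mathbb R^J$ with the norm $\|g\|^2=\sum_iq_ir_ig_i^2$, and consider
$$\beta(g)=\operatorname{tr}(YDR^{-1}D)+\|\sigma\|^2 .$$
Both terms are positive semidefinite forms in $g$. At the $j$-th coordinate vector, the first equals $q_jr_j$. The second equals $\sum_iq_i\Gamma_{ij}^2/r_i$, which is at most $q_jr_j$ by $\Gamma_{ij}\le r_ir_j$ and (7).

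Thus $\beta$ has trace at most $2|J|$ relative to our norm, and fewer than $|J|/(2s)$ of its eigenvalues exceed $4s$. Consequently $\beta(g)\le4s\|g\|^2$ on a subspace of codimension less than $|J|/(2s)$.

Define $h$ as a linear function of $g$ by
$$(1+\kappa\psi_i'r_i)h_i=g_i-\psi_ir_i\sigma_i ,$$
so that $N_1=0$. The vectors $g$ for which this $h$ is attainable form a space of dimension at least $|J|/(2s)$. So one of them is nonzero and satisfies $\beta(g)\le4s\|g\|^2$. In particular $\|\sigma\|\le2s\|g\|$.

By (5), we have $1\le1+\kappa\psi_i'r_i\le3$ and $\psi_ir_i<1/\kappa$. Hence $3\|h\|\ge\|g\|-\|\sigma\|/\kappa\ge0.9\|g\|$, and so $\|g\|\le4\|h\|$. Using (7) again,
$$\frac{Q(\eta,g)}{\kappa\tau}\le-\kappa^2\|h\|^2+2\kappa\|h\|\|\sigma\|+\beta(g)\le(-400s^2+320s^2+64s)\|h\|^2\le-16\|h\|^2 .$$
All the weights $q_ir_i$ lie in $[1/\mathrm{poly},\mathrm{poly}]$, so normalizing $(\eta,g)$ proves the lemma. □

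To complete the proof of Theorem 2.2, we repeat the following until $J=\emptyset$. Minimize over $R$, and make a link inactive if this is free. If the state is reduced, take the vector from Lemma 2.5, with its sign chosen so that $\ell\le0$. Follow the path until $\theta$ reaches a small inverse polynomial or $y$ reaches the boundary of its face.

By (6), $\Psi$ does not increase, and a step of full length lowers it by $1/\mathrm{poly}$. As $\Psi\ge0$, there are polynomially many full steps. A shortened step lowers the dimension of the face, which happens at most $m$ times. At most $ms$ links are made inactive.

Finite precision suffices for all of this. The term $\operatorname{tr}R^{-1}$ makes $\Psi_J(y,\cdot)$ strongly convex, with modulus $1/\mathrm{poly}$ in the relevant range, and $\nabla f$ is Lipschitz. So $R$, $Y$, $\ell$ and $Q$ can be approximated to any inverse polynomial accuracy $\xi$. A suitable direction is then found as an approximate eigenvector of $Q$ on $\mathcal H\times\mathbb R^J$. We deactivate a link whenever its test holds up to the numerical error.

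To bound encoding lengths, after each move we replace $y$ by a $k'$-integral point of the same face within distance $1/k'$ in each coordinate. Here $k'\ge1/\xi$ is a multiple of $k$, and such a point exists by the fact on boxes stated earlier. These approximations cost $\xi\cdot\mathrm{poly}$ per step. For small enough $\xi$, full steps still make progress and the total error is at most $\tau$. □

## 3 Ties and chains (proof of Theorem 2.3)

We begin with an inequality for elements that are intervals on a line, which is the setting of a chain of cuts. We then transfer it to an arbitrary metric. A *metric graph* is a finite graph whose edges are segments of positive length, with the shortest-path distance on all of its points. We write $\operatorname{len}(H)$ for its total length and $\operatorname{Ball}(p,\rho)$ for a closed ball.

### 3.1 Circuits along a chain

**Lemma 3.1.** *Let $B$ be a basis of a matroid on the disjoint union $B\cup F$. Assign a compact interval $I_e\subseteq\mathbb R$ to each element, so that $I_C=\bigcup_{e\in C}I_e$ is an interval for every circuit $C$. For $e\in F$, let $\lambda_e\ge0$ be such that $|I_C|\ge\lambda_e$ for every circuit $C\ni e$. Then*
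$$\sum_{e\in F}\lambda_e\le\sum_{e\in B\cup F}|I_e| .$$

*Proof.* Let $t_1<\dots<t_p$ be the endpoints of the intervals. Let $\nu(a,b)$ be the nullity (size minus rank) of $\{e:I_e\subseteq[t_a,t_b]\}$, with $\nu(a,b)=0$ for $a>b$. Nullity is monotone and supermodular, so for $a\le b$,
$$\mu(a,b)=\nu(a,b)-\nu(a+1,b)-\nu(a,b-1)+\nu(a+1,b-1)\ge0 .$$
Take $\mu(a,b)$ copies of $[t_a,t_b]$ and call them *bars*. By telescoping, exactly $\nu(a,b)$ bars lie within $[t_a,t_b]$. In particular there are $|F|$ bars. We bound their total length from both sides.

Let $t$ be a point other than an endpoint, lying in $u$ of the intervals $I_e$. Deleting these $u$ elements leaves nullity at least $|F|-u$. No remaining circuit has elements on both sides of $t$, so this nullity is the sum of the nullities of the two sides. That sum is the number of bars avoiding $t$. Hence at most $u$ bars contain $t$, and the bars have total length at most $\sum_e|I_e|$.

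Now fix $\lambda>0$, and delete $F_\lambda=\{e\in F:\lambda_e\ge\lambda\}$ from the matroid, keeping the points $t_a$. A circuit within an interval shorter than $\lambda$ avoids $F_\lambda$. So the values $\nu(a,b)$ and $\mu(a,b)$ with $t_b-t_a<\lambda$ do not change. The total number of bars, however, drops to $|F|-|F_\lambda|$. Thus at least $|F_\lambda|$ of the original bars have length at least $\lambda$. Integrating over $\lambda$ shows that their total length is at least $\sum_{e\in F}\lambda_e$. □

### 3.2 Choosing the chain

**Lemma 3.2.** *Let $H$ be a connected metric graph. Let $\mathcal R$ be a finite set of positive radii, each at most half the diameter of $H$, any two of which differ by a factor of at least 9. Then there is a piecewise linear 1-Lipschitz function $\varphi:H\to\mathbb R$ such that, for all $p\in H$ and $\rho\in\mathcal R$, the interval $\varphi(\operatorname{Ball}(p,3\rho))$ has length at least $\rho/8$.*

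*Proof.* Start with $\varphi=0$, and treat the radii in decreasing order. For radius $\rho$, take a maximal $2\rho$-separated set of points. The balls of radius $\rho$ around these points are disjoint. For each such point $p$ with $|\varphi-\varphi(p)|\le\rho/4$ throughout $\operatorname{Ball}(p,\rho)$, replace $\varphi$ on this ball by
$$\max\{\varphi,\ \varphi(p)+3\rho/4-\operatorname{dist}(p,\cdot)\}.$$

Nothing changes at distance exactly $\rho$ from $p$, so $\varphi$ stays continuous, piecewise linear and 1-Lipschitz. Points at that distance exist, and the new value at $p$ exceeds their values by at least $\rho/2$. So each of the balls, whether modified or not, now contains two points whose values differ by at least $\rho/4$.

This stage raises each value by an amount between 0 and $\rho$. All later stages together therefore raise each value by an amount between 0 and $\rho/8$, and a difference of $\rho/8$ survives. By maximality, every ball of radius $3\rho$ contains one of the balls just considered. □

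### 3.3 Widely separated ties

We now work under the hypotheses of Theorem 2.3. Note that any two vertices of an element $e$ are within distance $\omega_e$. Put $\rho_j=256\cdot2^j$.

**Lemma 3.3.** *For each $j$, let $Z_j$ be a $64\rho_j$-separated set of vertices of elements of $A_j$. Then $\sum_j2^j|Z_j|\le17W$.*

*Proof.* Let $B$ be a minimum-weight basis of $M|A$. Discard $z\in Z_j$ if some $b\in B$ with $\omega_b>2^{j-1}$ has its centre within distance $14\rho_j$ of $z$. Each $b$ discards at most one point for each $j$ with $2^j<2\omega_b$. So the discarded points contribute at most $4\omega(B)\le 4W$ to the sum.

Split the remaining points according to $j$ modulo 13, and fix one residue class. For each remaining $z\in Z_j$ in this class, choose an element of $A_j$ containing $z$, and call $z$ its *site*. These elements are distinct. None of them is in $B$, since its site would then have been discarded. Let $F_j$ be the set of elements chosen at scale $j$, and put
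$$F=\bigcup_jF_j,\qquad\Sigma=\sum_j2^j|F_j| .$$
It suffices to prove that $\Sigma\le W$.

We build a metric graph $H$, starting from a minimum spanning tree of $(V,d)$. For each $e\in B\cup F$, add its links with their $d$-lengths, and attach a pendant segment of length $\omega_e$ to its centre. These segments and $V(e)$ form the *body* of $e$, which is a single vertex if $\omega_e=0$. The body of a circuit is the union of the bodies of its elements, and by locality it is connected. Distances in $H$ between vertices of $V$ are at least their $d$-distances, and
$$\operatorname{len}(H)\le2W+2\Sigma. \tag{8}$$

**Circuits are long.** Let $e\in F_j$ have site $z$, and let $C\subseteq B\cup F$ be a circuit containing $e$. We claim that the body of $C$ has a point at distance more than $14\rho_j$ from $z$.

Since $e$ lies in a minimum-weight basis, it is not the unique heaviest element of $C$. So some $e'\in C-e$ has $\omega_{e'}\ge\omega_e>2^{j-1}$. There are three cases.

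- If $e'\in B$, its centre is far enough away, because $z$ was not discarded.
- If $e'\in F_j$, its site is at distance more than $64\rho_j$.
- Otherwise $e'\in F_{j'}$ with $j'\ge j+13$, and its pendant segment is longer than $2^{j+12}>14\rho_j$.

This proves the claim.

Every $e\in F$ lies in a circuit of $B+e$, so the diameter of $H$ exceeds $14\rho_j$ whenever $F_j\neq\emptyset$. Let $\varphi$ be given by Lemma 3.2 for these radii $\rho_j$. Let $I_e$ be the image under $\varphi$ of the body of $e$. Call $e\in F_j$ *flat* if $|I_C|<\rho_j/32$ for some circuit $C\subseteq B\cup F$ containing $e$, and *steep* otherwise. Write $\rho(e)=\rho_j$ for $e\in F_j$.

**Steep elements.** Apply Lemma 3.1 to $B$ together with the steep elements. Since $|I_e|$ is at most the length of the body of $e$, we obtain
$$\sum_{e\text{ steep}}\rho(e)/32\le\operatorname{len}(H). \tag{9}$$

**Flat elements.** Let $e$ be flat, with site $z$, radius $\rho=\rho(e)$, and witnessing circuit $C$. The body of $C$ is connected, so by the claim it contains points $p_0,p_1,p_2$ at distances $0$, $7\rho$ and $14\rho$ from $z$. The three balls $\operatorname{Ball}(p_a,3\rho)$ lie in $\operatorname{Ball}(z,17\rho)$ and are at distance at least $\rho$ from one another.

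By Lemma 3.2, the image of $\operatorname{Ball}(p_a,3\rho)$ extends at least $\rho/16$ above $\varphi(p_a)$ or at least $\rho/16$ below it. Two of the three images extend in the same direction. The values $\varphi(p_a)$ differ by less than $\rho/32$, so these two images share an interval of length $\rho/32$.

Say that $e$ *splits* the level $t$ if $\varphi^{-1}(t)$ has two points in $\operatorname{Ball}(z,17\rho)$ at distance at least $\rho$ from each other. We have shown that a flat element splits a set of levels of measure at least $\rho(e)/32$.

Now fix a level $t$ with $\varphi^{-1}(t)$ finite, which excludes only finitely many levels. Let $n_j$ be the largest size of a subset of $\varphi^{-1}(t)$ with pairwise distances at least $\rho_j$. For $j$ in our residue class, let $m_j$ be the number of elements of $F_j$ that split $t$. We claim that
$$n_j\ge n_{j+13}+m_j .$$
To see this, take a set attaining $n_{j+13}$. For each splitting element of $F_j$, with site $z$, remove the points in $\operatorname{Ball}(z,18\rho_j)$ and insert the two points witnessing the split. At most one point is removed for each element, since $36\rho_j<\rho_{j+13}$. The sites are $64\rho_j$-separated, so the resulting set has pairwise distances at least $\rho_j$. This proves the claim.

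Summing over $j$ shows that at most $|\varphi^{-1}(t)|$ elements split $t$. Therefore
$$\sum_{e\text{ flat}}\rho(e)/32\le\int|\varphi^{-1}(t)|\,dt=\int_H|\varphi'|\le\operatorname{len}(H). \tag{10}$$

The left-hand sides of (9) and (10) add up to $8\Sigma$. With (8), this gives $8\Sigma\le4W+4\Sigma$, that is, $\Sigma\le W$. □

### 3.4 Completing the proof

It remains to pass from widely separated sets to the sets $X_j$. Let $\gamma=2^{14}$, so that $64\rho_j=\gamma2^j$. Let $Z_j$ be a maximal $\gamma2^j$-separated subset of $X_j$. Choose an integer $p=O(\log(1/\varepsilon))$ with $2^p\ge8(\gamma+1)/\varepsilon$.

View the complete graph on $V$, with lengths $d$, as a metric graph, and let $T$ be a minimum spanning tree in it. Cover $T$ by finitely many balls whose radii sum to at most $\operatorname{mst}(d)$. These radii can be taken as small as we like.

Fix a residue class modulo $p$, and go through its indices $j$ with $|X_j|\ge2$ in increasing order. We modify the cover as we go, maintaining that all radii are at most $\varepsilon2^j/8$ when $j$ is reached.

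For $v\in X_j$, consider the balls of the cover that meet $\operatorname{Ball}(v,\varepsilon2^j/4)$. The tree $T$ contains a path from $v$ that leaves this ball, so their radii sum to at least $\varepsilon2^j/8$. Since $X_j$ is $\varepsilon2^j$-separated, no ball of the cover is counted for two points $v$. All the counted balls lie within distance $2^j$ of their point $v$, and $v$ lies within $\gamma2^j$ of $Z_j$.

We may therefore replace all the counted balls by the balls of radius $(\gamma+1)2^j$ around the points of $Z_j$. The result still covers $T$. By the choice of $p$, the new radii are small enough for the next index.

The sum of the radii never becomes negative. Also, $X_j=Z_j$ whenever $|X_j|\le1$. With both sums taken over the residue class, we conclude that
$$\frac\varepsilon8\sum_j2^j|X_j|\le\operatorname{mst}(d)+(\gamma+1)\sum_j2^j|Z_j| .$$
Adding the $p$ classes and applying Lemma 3.3 gives
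$$\sum_j2^j|X_j|\le\frac8\varepsilon\big(p+17(\gamma+1)\big)W=O(\varepsilon^{-3/2}W).$$
This proves Theorem 2.3, and with it Theorem 1.1. □

## 4 Applications and integrality gaps

*Proof of Corollary 1.2.* Apply Theorem 1.1 to an optimal solution $x$ of the relaxation. If every basis connects $V$, take $w=0$. If $\mathcal S$ is laminar, order $V$ so that each member of $\mathcal S$ is an interval, and let $w$ be the Hamiltonian path in this order. Then (1) holds, and $w(\delta(S))\le2\le2b_S$ for all $S\in\mathcal S$. □

*Proof of Corollary 1.3.* Garamvölgyi, Jordán, Király and Villányi [GJKV24, Theorem 1.6] proved that every simple $(t\cdot10d(d+1))$-connected graph contains $t$ edge-disjoint $d$-rigid spanning subgraphs. Take $t=\lfloor k/(10d(d+1))\rfloor=\Omega(k/d^2)$. Choose a basis of the rigidity matroid in each of the subgraphs, and let $x$ be the average of these bases.

The bases are connected spanning subgraphs, so (1) holds with $w=0$. Also $x_e\le1/t$ for every edge. Theorem 1.1 gives a basis containing at most an $\alpha(2)/t$ fraction of each cut.

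For optimality, join two copies of $K_{k+1}$ by $k$ disjoint edges. This graph is $k$-connected. A minimally $d$-rigid spanning subgraph has $2d(k+1)-\binom{d+1}2$ edges, and at most $d(k+1)-\binom{d+1}2$ of them lie in either clique. It therefore uses at least $\binom{d+1}2$ of the $k$ joining edges. □

**Locality cannot be dropped.** The instance of [OZ18, Section 3.3] is a partition matroid on the edges of a matching, together with a chain of cuts. It has a fractional basis with load 1 on each cut of the chain, while every basis has load $\Omega(\log n/\log\log n)$ on one of them. Let $w$ be a Hamiltonian path that crosses each cut of the chain once. Then (1) holds, but the conclusion of Theorem 1.1 fails for large $n$.

**The factor must grow with $s$.** Take a partition matroid with $k\ge2$ parts of size $k$, whose bases are the transversals. Create a vertex for each part and a vertex for each transversal. Let $V(e)$ consist of the part and the transversals that contain $e$. This matroid is local, with $s=k^{k-1}+1$.

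Let $x\equiv1/k$, and let $w$ be any Hamiltonian path. A basis has degree $k$ at the vertex representing it, where $x$ and $w$ have total degree at most 3. Hence $\alpha(s)=\Omega(\log s/\log\log s)$.

## 5 Conclusions

Connectedness of circuits is enough for thin rounding on all cuts, and the proof rests on an inequality for a single chain. Several questions remain.

Our basis loses a constant factor in cost when $s=2$. Can this loss be avoided for every local matroid, as it can for spanning trees with laminar constraints [BZ26]? One difficulty is that the matroid associated with a face of $P_M$ need not be local.

We have made no attempt to optimize constants, and our value of $\alpha(2)$ is very large. The growth of $\alpha(s)$ is also undetermined: our bounds place it between $\log s/\log\log s$ and a polynomial in $s$.
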